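# Worst-Case Power of an $L^2$-norm Based Test for the Equality of Several Covariance Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the multi-sample equal covariance function (ECF) testing problem, Guo and Zhang (2016) derived the local power of an $L^2$-norm based test and found that it responds well to high-frequency signals. However, the alternatives that it finds hardest to detect at a given $L^2$ distance have not been identified. In this paper, its worst-case asymptotic power is determined exactly, for every covariance function, number of samples, level and distance. It is shown that two frequencies always suffice: a least favourable alternative changes the leading eigenvalue and places the rest of its signal at arbitrarily high frequency. Weak least favourable signals are purely high-frequency, and intermediate ones can be true mixtures. They are purely low-frequency once the power reaches $1/2$, and this constant is sharp. The results follow from a new inequality for Gaussian measures of shifted balls, which also applies to other $L^2$-norm based tests.

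Short Title: Worst-Case Power of a Covariance Test

## 1 Introduction

Many procedures for comparing samples of curves assume a common covariance function, and several tests of this assumption are available. For two samples, Panaretos et al. (2010) and Fremdt et al. (2013) compared the covariance functions on a few leading principal components. For several samples, Zhang (2013, Ch. 10) proposed an $L^2$-norm based test, while Paparoditis and Sapatinas (2016) and Cabassi et al. (2017) developed bootstrap and permutation tests. Guo and Zhang (2016) obtained the limit distribution of Zhang's statistic under local alternatives. In their simulations, the test detected a high-frequency difference that the dimension-reduction based tests missed entirely.

This finding raises a question about the $L^2$-norm based test itself. Among all alternatives at the same $L^2$ distance from the null hypothesis, at which frequencies is the signal hardest to detect? The answer determines the power that the test can guarantee when the form of the difference is unknown. It is not obvious, since a low-frequency signal increases both the mean and the variance of the statistic, whereas a high-frequency signal only shifts it.

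Related questions have been studied under a different normalization. Neuhaus (1976) and Janssen (2000) compared the power of goodness-of-fit tests in directions of equal Fisher information, where high frequencies are nearly undetectable. Hall et al. (1980), Mathew and Nordström (1997) and Pinelis (2014) proved rotation inequalities for a standard Gaussian vector, which again keep the information fixed. For a fixed $L^2$ distance and unequal variances, Laurent et al. (2012) obtained separation rates and Götze et al. (2019) compared ball probabilities, in both cases up to constants. To our knowledge, these works do not give the exact worst case.

In this paper, we reduce the worst case over the infinite-dimensional set of alternatives to a minimum over one number $w\in[0,1]$. This is the share of the signal on the leading eigenfunction. The proof rests on the fact that the median of a Gaussian quadratic form $Q$ separates two sets of modes. Above the median, the density of $Q$ decreases, by the inequality of Ehrhard (1983). Below the median, we prove that the density of $Q+\lambda_1\chi^2_2$ increases, where $\lambda_1$ is the largest weight in $Q$. Because the two statements meet exactly at the median, they cover all levels and all signal strengths. No unimodality is needed, which matters because even a noncentral $\chi^2_1$ density can be bimodal (Yu, 2011). Sen (1989) compared the mode, median and mean of a single noncentral $\chi^2$ variable. The device of reading the effect of a perturbation from a density with added exponential variables is familiar from Székely and Bakirov (2003).

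We proceed as follows. Section 2 recalls the test, and Section 3 gives its worst-case asymptotic power. Section 4 presents a numerical example. All proofs are collected in the Appendix.

## 2 The $L^2$-norm Based Test

Consider $k\ge2$ independent samples of curves on a finite interval $\mathcal T$,
$$y_{ij}(t)=\eta_i(t)+v_{ij}(t),\qquad j=1,\dots,n_i;\ i=1,\dots,k.$$
Within sample $i$, the $v_{ij}$ are i.i.d. with mean zero and covariance function $\gamma_i$. The ECF hypothesis is $\gamma_1=\cdots=\gamma_k$. Put $n=\sum_i n_i$. Let $\hat\gamma_i$ be the unbiased sample covariance functions and $\hat\gamma=\sum_i(n_i-1)\hat\gamma_i/(n-k)$. The test statistic and its population counterpart are
$$T_n=\sum_{i=1}^k(n_i-1)\|\hat\gamma_i-\hat\gamma\|^2,\qquad \Delta_n^2=\sum_{i=1}^k(n_i-1)\|\gamma_i-\bar\gamma\|^2,\tag{2.1}$$
where $\bar\gamma=\sum_i(n_i-1)\gamma_i/(n-k)$ and $\|\cdot\|$ is the $L^2$-norm. We identify covariance functions with their operators and write $\|\cdot\|_1$ for the trace norm.

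Assumption A

1. The samples are Gaussian.
2. The number $k$ is fixed, and $n_i/n\to\tau_i\in(0,1)$.
3. For a fixed covariance function $\gamma$ with $0<\mathrm{tr}(\gamma)<\infty$, we have $\max_i\|\gamma_i-\gamma\|_1\le\epsilon_n$. Here $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$.

Assumption A3 covers the local alternatives $\gamma_i=\gamma+(n_i-1)^{-1/2}d_i$ of Guo and Zhang (2016) with trace-class $d_i$. It also allows the directions $d_i$ to change with $n$.

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\gamma$, and let $\psi_1$ be a leading unit eigenfunction. The limiting covariance operator of $\sqrt{n_i-1}(\hat\gamma_i-\gamma_i)$ acts on symmetric functions by $\varpi(D)=2\gamma D\gamma$. Its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the numbers $2\theta_a\theta_b$, $a\le b$. In particular, $\lambda_1=2\theta_1^2$, with eigenfunction $\psi_1\otimes\psi_1$. The null limit of $T_n$ is
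$$T_0=\sum_{r\ge1}\lambda_rA_r,\qquad A_r\ \text{i.i.d.}\ \chi^2_{k-1}.$$

The test rejects when $T_n>\hat q_n$. Guo and Zhang (2016) considered three choices of $\hat q_n$ at nominal level $\alpha\in(0,1)$. The naive and bias-reduced methods estimate
$$q=\beta\chi^2_{(k-1)\kappa}(\alpha),\qquad \beta=\mathrm{tr}(\varpi^{\otimes2})/\mathrm{tr}(\varpi),\quad \kappa=\mathrm{tr}^2(\varpi)/\mathrm{tr}(\varpi^{\otimes2}),$$
where $\chi^2_\nu(\alpha)$ is an upper quantile. The third method permutes the residuals $\hat v_{ij}=y_{ij}-\bar y_i$, and we let the number of permutations tend to infinity. For this method, $q$ denotes the upper $\alpha$-quantile of $T_0$. The results below hold for all three methods.

## 3 Worst-Case Asymptotic Power of the $L^2$-norm Test

For $\delta>0$, let $\mathcal A_n(\delta)$ be the set of all $(\gamma_1,\dots,\gamma_k)$ that satisfy Assumption A3 and $\Delta_n\ge\delta$. For $0\le w\le1$, define
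$$\Pi(\delta,w)=P\Big\{\lambda_1\chi^2_{k-1}(w\delta^2/\lambda_1)+\sum_{r\ge2}\lambda_rA_r+(1-w)\delta^2>q\Big\}.\tag{3.1}$$
The first term is a noncentral $\chi^2$ variable with the indicated noncentrality, independent of the others.

The function $\Pi$ is the limiting power against the following alternatives. Let $b_i=\{(n_i-1)/(n-k)\}^{1/2}$ and $L=1/\min_ib_i$. Let $(c_1,\dots,c_k)$ be a unit vector orthogonal to $(b_1,\dots,b_k)$. Extend $\psi_1$ to an orthonormal sequence $\psi_1,\psi_2,\dots$, and set
$$\gamma_i=\gamma+\frac{\delta}{\sqrt{n_i-1}}\Big\{\sqrt w\,c_i\,\psi_1\otimes\psi_1+\sqrt{1-w}\,(c_i+Lb_i)\,\psi_n\otimes\psi_n\Big\}.\tag{3.2}$$
For large $n$ these are covariance functions in $\mathcal A_n(\delta)$, with $\Delta_n=\delta$. The first term in braces changes the leading eigenvalue. The second adds a component whose frequency tends to infinity. Theorem 1 below shows that no other alternative is harder to detect.

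**Theorem 1.** *Under Assumptions A1–A3, for every $\delta>0$,*
$$\lim_{n\to\infty}\ \inf_{\mathcal A_n(\delta)}P(T_n>\hat q_n)=\min_{0\le w\le1}\Pi(\delta,w).$$
*The limit is attained along (3.2) for any minimizing $w$.*

Theorem 2 below identifies a minimizing $w$, except in a range of $\delta^2$ of length at most $3\lambda_1$. Note that $\mathrm ET_0=(k-1)\mathrm{tr}(\varpi)$.

**Theorem 2.**

*(a) If $\Pi(\delta,1)\ge1/2$, then $\Pi(\delta,w)$ is nonincreasing in $w$, so that $w=1$ is least favourable. The condition holds whenever $\delta^2\ge q-\mathrm ET_0+\lambda_1$.*

*(b) If $P(T_0+\lambda_1\chi^2_2+\delta^2>q)\le1/2$, with $\chi_2^2$ independent of $T_0$, then $\Pi(\delta,w)$ is nondecreasing in $w$, so that $w=0$ is least favourable. The condition holds whenever $\delta^2\le q-\mathrm ET_0-2\lambda_1$.*

*(c) The constant $1/2$ in (a) cannot be lowered. For every $k\ge2$ and $\alpha<\Pi_0<1/2$, there are $\gamma$ and $\delta$ with $\Pi(\delta,0)<\Pi(\delta,1)=\Pi_0$.*

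Part (a) yields an exact rule for planning a study. For a target power $\Pi_0\ge1/2$ exceeding the asymptotic size, solve $\Pi(\delta_0,1)=\Pi_0$. Then $\Delta_n\ge\delta_0$ guarantees asymptotic power at least $\Pi_0$ in every direction, and no smaller threshold does so. Inside the remaining range, Section 4 shows that a true mixture can be harder than both pure signals. We do not claim that the minimizing $w$ is unique there.

Theorem 1 is deduced from the following inequality, which does not use the special form of $\varpi$.

**Theorem 3.** *Let $Z$ be a nonzero centred Gaussian element of an infinite-dimensional separable Hilbert space, and let $e_1$ be a leading unit eigenvector of its covariance operator. For all $x>0$ and $\delta>0$,*
$$\sup_{\|d\|=\delta}P(\|Z+d\|^2\le x)=\max_{0\le w\le1}P\big\{\|Z+\sqrt w\,\delta e_1\|^2+(1-w)\delta^2\le x\big\}.\tag{3.3}$$
*If $P(\|Z+\delta e_1\|^2\le x)\le1/2$, the maximum is attained at $w=1$.*

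Thus Theorem 3 also gives the worst-case local power of any other test whose limit has the form $\|Z+d\|^2$. Examples are the $L^2$-norm based tests for mean functions in Zhang (2013).

## 4 A Numerical Example

Let $k=2$ and $\alpha=0.05$, and let $\gamma$ have rank one, which is the limiting case of highly correlated curves. All three methods then have $q=3.8415\lambda_1$. Put $a^2=\delta^2/\lambda_1$ and $\ell^2=\max\{3.8415-(1-w)a^2,0\}$, with $\ell\ge0$. Writing $\Phi$ for the standard normal distribution function, we have
$$\Pi(\delta,w)=\Phi(a\sqrt w-\ell)+\Phi(-a\sqrt w-\ell).$$

Table 1: Asymptotic powers (in percentages), computed from this formula.

| $\delta^2/\lambda_1$ | $w=0$ | $w=1/4$ | $w=1$ |
|---|---|---|---|
| 1.0 | 9.2 | 11.6 | 17.0 |
| 3.3 | 46.2 | 41.6 | 44.3 |
| 5.0 | 100.0 | 87.0 | 60.9 |

Table 1 illustrates the three regimes:

- In the first row, Theorem 2(b) applies, and the high-frequency signal is the hardest of all.
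- In the second row, a mixture is harder than both pure signals. Hence the minimum over $w$ in Theorem 1 cannot be restricted to the endpoints.
- In the third row, Theorem 2(a) applies, and the low-frequency signal is the hardest of all.

A power of 90% requires $\delta^2=3.83\lambda_1$ at high frequency, but $\delta^2=10.51\lambda_1$ in the worst case. A study planned against a high-frequency difference therefore needs about 2.7 times as many curves to guarantee the same power against all differences of that size.

## Appendix

### A.1 Two lemmas on the median

We rescale so that the largest weight is $\lambda_1=1/2$. Throughout, $\mathcal E$ and $\mathcal E'$ are standard exponential variables independent of everything else. Thus $\mathcal E$ is distributed as $\lambda_1\chi^2_2$.

Let $\mathcal B$ be the class of variables $Q$ with moment generating function
$$M(s)=(1-s)^{-1/2}\exp\Big\{\int_{[0,1]}\frac{s}{1-ts}\,\mu(dt)\Big\}.\tag{A.1}$$
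Here $\mu$ is a finite nonnegative combination of point masses in $[0,1]$ and of Lebesgue measures on intervals $[0,t]$, $t\le1$. Lebesgue measure on $[0,t]$ contributes the factor $(1-ts)^{-1}$. Hence $\mathcal B$ is closed under adding independent gamma variables of scale at most 1. It contains the finite quadratic forms
$$Q=a_0+\sum_{j=1}^N\big(\sqrt{t_j/2}\,\xi_j+\sqrt{a_j}\big)^2,\qquad 1=t_1\ge\cdots\ge t_N>0,\quad a_j\ge0,\tag{A.2}$$
with i.i.d. standard normal $\xi_j$. For $Q\in\mathcal B$ we have $\mathrm EQ=1/2+\mu([0,1])$. The support of $Q$ is $[c,\infty)$ with $c=\mu(\{0\})$, and its density is positive on $(c,\infty)$.

Let $x>c$. Since $e^{-cs}M(s)=O(|s|^{-1/2})$ at infinity, the Laplace inversion integral for $P(Q>x)$ converges absolutely, and its path can be bent to the right. This gives
$$P(Q>x)=\frac1\pi\,\mathrm{Im}\int_{\mathcal C}e^{-sx}M(s)\frac{ds}{s}.\tag{A.3}$$
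Here $\mathcal C$ is any path from a point of $(0,1)$ through the upper half-plane to $+\infty$, with bounded imaginary part. We may differentiate (A.3) in $x$ and in the $a_j$. In particular, densities are smooth on $(c,\infty)$, and the density $g$ of $Q+\mathcal E$ satisfies
$$g'(x)=\frac1\pi\,\mathrm{Im}\int_{\mathcal C}e^{-sx}M(s)\frac{-s}{1-s}\,ds.\tag{A.4}$$
In (A.4) the path may start anywhere in $(-\infty,1)$.

**Lemma 1.** *Let $Q\in\mathcal B$, and let $g$ be the density of $Q+\mathcal E$.*

*(i) We have $P(Q\le \mathrm EQ-1/2)\le1/2\le P(Q\le \mathrm EQ)$.*

*(ii) If $P(Q\le x)\le1/2$, then $g$ is nondecreasing on $(-\infty,x]$.*

*(iii) If $Q=Q'+t\mathcal E'$ with $Q'\in\mathcal B$ and $0<t\le1$, and if $0<P(Q\le x)<1/2$, then $g'(x)>0$.*

**Proof.** We may take $c=0$ and $x>0$. Adding a gamma variable of shape $\epsilon$ and scale 1 preserves the hypothesis of (ii). The conclusions of (i) and (ii) pass to the limit $\epsilon\to0$, the latter because it asserts convexity of a distribution function. In Steps 1–5 we therefore assume that $\mu$ dominates a positive multiple of Lebesgue measure on $[0,1]$. We prove (i), and we show that $P(Q\le x)\le1/2$ implies $g'(x)\ge0$.

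*Step 1: the path of steepest descent.* Such paths were used for quadratic forms by Rice (1980). Their description as a graph parallels an argument of Biane (1997). For $s=u+iv$, write
$$H(s)=xs-\int\frac{s}{1-ts}\,\mu(dt)=s\,h(s)+Y(s),$$
where
$$h(s)=x-\int\frac{\mu(dt)}{|1-ts|^2},\qquad Y(s)=\int\frac{t|s|^2}{|1-ts|^2}\,\mu(dt).$$
For $v>0$ we have $\partial_vh>0$, and $h\to x$ as $v\to\infty$. As $v\downarrow0$, $h$ tends to $H'(u)$ if $u<1$ and to $-\infty$ if $u\ge1$. On $(-\infty,1)$, $H'$ decreases strictly from $x$ to $-\infty$, and we denote its zero by $s_0$. Hence the set $\{h=0,\ v>0\}$ is a smooth graph $\Gamma$ over $u>s_0$, starting at $s_0$.

On $\Gamma$ the value $y=H(s)$ is real. Moreover, $\mathrm{Re}\,H'=v\,\partial_vh>0$ there, so $y$ increases strictly with $u$. Its initial value is $H(s_0)\ge H(0)=0$. At infinity, $H(s)=xs+C\log(-s)+O(1)$ for a constant $C$. Thus $v$ is bounded on $\Gamma$ and $y\to\infty$.

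Let $\Psi$ be an analytic function of at most polynomial growth that is real at a point $s_1$ of $\Gamma$, possibly $s_0$. Integration by parts along $\Gamma$ gives
$$\mathrm{Im}\int_{s_1}^\infty e^{-H}d\Psi=\int_{H(s_1)}^\infty e^{-y}\,\mathrm{Im}\,\Psi\,dy.\tag{A.5}$$

*Step 2: the median is at most the mean.* For Gaussian forms this is a case of a result of Kwapień (1994). Apply Step 1 to $\mu$ plus one half of Lebesgue measure on $[0,1]$, so that $e^{-H}=e^{-sx}M$. If $x>\mathrm EQ$, then $s_0>0$ and $\arg s<\pi/2$ on $\Gamma$. By (A.3), and (A.5) with $\Psi=\log s$, we get $P(Q>x)<1/2$. This proves the second inequality in (i).

We now return to $\mu$ itself. Since $h(0)=x-\mathrm EQ+1/2$, it remains to treat $h(0)\le1/2$.

*Step 3: two primitives.* In the upper half-plane write $z=(1-s)^{1/2}=re^{-i\phi}$, with $0<\phi<\pi/2$. Put
$$A=\log\frac{1-z}{1+z}-\frac{i\pi}2,\qquad B=-2\Big(z+\frac1z\Big).$$
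Then $dA=ds/(sz)$ and $dB=-s\,ds/z^3$. So the integrands in (A.3) and (A.4) are $e^{-H}dA$ and $e^{-H}dB$. Direct calculation gives
$$\mathrm{Im}\,A=\arctan\frac{r-1/r}{2\sin\phi},\qquad \mathrm{Im}\,B=2\Big(r-\frac1r\Big)\sin\phi.$$
Both vanish on the circle $|1-s|=1$ and are positive outside it. For $r\ge1$ we have $2\sin^2\phi=1-(1-u)/r^2\ge\min(u,1)$. Since $\arctan p\le p$ for $p\ge0$, it follows that
$$\mathrm{Im}\,B\ge4\sin^2\phi\ \mathrm{Im}\,A\ge2\min(u,1)\,\mathrm{Im}\,A\qquad\text{when }|1-s|\ge1.\tag{A.6}$$

On the upper half of the circle put $\sigma=\sin\phi$. There
$$u=2\sigma^2,\quad v=\sin2\phi,\quad v\,dA=2\,d\sigma,\quad dB=2u\,dA,$$
and
$$h=x-\int\frac{\mu(dt)}{1-2ut(1-t)},\qquad Y=\int\frac{2ut\,\mu(dt)}{1-2ut(1-t)}.$$
Thus, along the circle, $Y$ increases with $u$, while $h$ decreases strictly and tends to $-\infty$ as $u\uparrow2$.

*Step 4: the case $h(0)\le0$.* Here $s_0\le0$, and $h<0$ on the circle for $0<u<2$. As $h$ increases with $v$, the curve $\Gamma$ lies outside the circle. By (A.4) and (A.5),
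$$\pi g'(x)=\int_{H(s_0)}^\infty e^{-y}\,\mathrm{Im}\,B\,dy>0.$$

*Step 5: the case $0<h(0)\le1/2$.* Now $\Gamma$ meets the circle at a unique point $s_*$, with parameters $u_*$ and $\sigma_*$, and it stays outside the circle afterwards. Let $\mathcal C$ follow the circle from $0$ to $s_*$ and then follow $\Gamma$. In (A.3), the quarter-turn around the pole at $0$ contributes $1/2$.

On the arc we have $0\le h\le1/2$ and $\mathrm{Im}\,e^{-H}=-v\omega$, where
$$\omega=e^{-uh-Y}\,\frac{\sin(vh)}{v}\ge0.$$
With $y_*=H(s_*)$, we obtain
$$\pi\{P(Q>x)-\tfrac12\}=-2\int_0^{\sigma_*}\omega\,d\sigma+\int_{y_*}^\infty e^{-y}\,\mathrm{Im}\,A\,dy,\tag{A.7}$$
$$\pi g'(x)=-4\int_0^{\sigma_*}u\,\omega\,d\sigma+\int_{y_*}^\infty e^{-y}\,\mathrm{Im}\,B\,dy.\tag{A.8}$$
Since $\omega\le h(0)$, letting $h(0)\downarrow0$ in (A.7) proves the first inequality in (i).

Put $\bar u=\min(u_*,1)$. Beyond $s_*$ we have $u\ge u_*$, so (A.6)–(A.8) yield
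$$\pi g'(x)\ \ge\ 2\pi\bar u\,\{P(Q>x)-\tfrac12\}+4\int_0^{\sigma_*}(\bar u-u)\,\omega\,d\sigma.\tag{A.9}$$
It remains to show that the last integral is nonnegative. This is clear if $u_*\le1$.

Suppose that $u_*>1$, and let $h_1,Y_1$ be the values of $h,Y$ on the circle at $u=1$. We use $\sin h\le\sin(vh)/v\le h$, and the fact that $e^{-h}\sin h$ and $he^{-h}$ increase on $[0,1/2]$. These give
$$\omega\ge e^{-Y_1-h_1}\sin h_1\quad(u\le1),\qquad \omega\le e^{-Y_1-h_1}h_1\quad(1\le u\le u_*).$$
Also,
$$\int_0^{1/\sqrt2}(1-2\sigma^2)\,d\sigma=\frac{\sqrt2}3,\qquad \int_{1/\sqrt2}^1(2\sigma^2-1)\,d\sigma=\frac{\sqrt2-1}3.$$
The integral in (A.9) is therefore at least
$$\tfrac13e^{-Y_1-h_1}\{\sqrt2\sin h_1-(\sqrt2-1)h_1\},$$
which is positive because $0<h_1\le1/2$. This proves (ii).

*Step 6: strictness.* In (iii), split $t\mathcal E'=G_{1-\epsilon}+G_\epsilon$ into independent gamma variables of scale $t$ and the indicated shapes. For small $\epsilon$, the variable $\tilde Q=Q'+G_{1-\epsilon}\in\mathcal B$ still satisfies $P(\tilde Q\le x)<1/2$. By (ii), the density $\tilde g$ of $\tilde Q+\mathcal E$ is nondecreasing on $(-\infty,x]$. It is absolutely continuous, and $\tilde g(c)=0<\tilde g(x)$. Since $G_\epsilon$ has a positive density on $(0,\infty)$, we get $g'(x)=\mathrm E\,\tilde g'(x-G_\epsilon)>0$. ∎

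The next lemma is a standard consequence of the inequality of Ehrhard (1983). That inequality states that $\Phi^{-1}\{P(\xi\in K)\}$ is concave under Minkowski combinations of convex sets $K$, where $\xi$ is a standard normal vector.

**Lemma 2.** *Let $Q$ have the form (A.2), with density $f$. If $P(Q\le x)\ge1/2$, then $f'(x)<0$.*

**Proof.** Applied to concentric ellipsoids, Ehrhard's inequality shows that $\rho\mapsto\Phi^{-1}\{P(Q\le a_0+\rho^2)\}$ is concave on $(0,\infty)$. Its derivative is positive. Composing with $\rho=\sqrt{x-a_0}$, we find that $\zeta(x)=\Phi^{-1}\{P(Q\le x)\}$ has $\zeta''<0$. Hence $f'=\Phi'(\zeta)(\zeta''-\zeta\zeta'^2)<0$ whenever $\zeta\ge0$. ∎

### A.2 Proofs of the theorems

We use one continuity fact repeatedly. Conditioning on all coordinates but the first shows that, for every $d$ and $x$,
$$P(x\le\|Z+d\|^2\le x+\epsilon)\le\{2\epsilon/(\pi\lambda_1)\}^{1/2}.$$
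Also, $\big|\|Z_n+d\|-\|Z+d\|\big|\le\|Z_n-Z\|$. So if $Z_n\to Z$ and $x_n\to x$ in probability, then
$$\sup_d\big|P(\|Z_n+d\|^2\le x_n)-P(\|Z+d\|^2\le x)\big|\to0.\tag{A.10}$$
A nonnegative constant added to the squared norm can be treated as a further coordinate of variance zero.

**Proof of (3.3).** First consider (A.2), with the $t_j$ fixed and $a=(a_0,\dots,a_N)$ ranging over the simplex $\sum_ja_j=\delta^2$. Let $F(a)=P(Q\le x)$, and let $f_t$ be the density of $Q+t\mathcal E'$. Put $t_0=0$. Differentiating $M$ in $a_j$ multiplies it by $s/(1-t_js)$. Hence (A.3) gives, for $a_0<x$,
$$\partial F/\partial a_j=-f_{t_j}(x).\tag{A.11}$$
If $g_t$ is the density of $Q+t\mathcal E'+\mathcal E$, then $f_t=g_t+g_t'$ and $f_1=g_t+tg_t'$. Similarly, $f_0=f_t+tf_t'$. Therefore
$$f_0-f_t=tf_t',\qquad f_t-f_1=(1-t)g_t'.\tag{A.12}$$

Let $a$ maximize $F$. The maximum is positive, so $a_0<x$. Suppose that $a_j>0$ for some $j$ with $t=t_j\in(0,1)$. Moving mass from $a_j$ to $a_0$ cannot increase $F$, so (A.11) and (A.12) give $f_t'(x)\ge0$. The variable $Q+t\mathcal E'$ has the form (A.2), with two additional coordinates. Lemma 2 therefore implies
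$$0<P(Q+t\mathcal E'\le x)<1/2.$$
By Lemma 1(iii), $g_t'(x)>0$, so $f_t(x)>f_1(x)$. Moving mass from $a_j$ to $a_1$ then increases $F$, which is a contradiction.

Thus a maximizer charges only coordinates with $t_j\in\{0,1\}$. The masses with $t_j=1$ enter the law of $Q$ only through their sum, and can be merged into $a_1$.

For general $Z$, let $Z^{(N)}$ be its projection on the first $N$ eigenvectors. Then $\|Z^{(N)}+d\|^2$ has the form (A.2), where $a_0$ collects the part of $\|d\|^2$ in directions of zero variance. Letting $N\to\infty$ and using (A.10) proves "$\le$" in (3.3).

For the converse, take $d=\sqrt w\,\delta e_1+\sqrt{1-w}\,\delta e_m'$, where $(e_m')$ is an orthonormal sequence orthogonal to $e_1$. Then $\langle Z,e_m'\rangle\to0$ as $m\to\infty$, which proves "$\ge$". ∎

**Proof of Theorem 2 and of the last assertion of Theorem 3.** Put
$$Q_w=\|Z+\sqrt w\,\delta e_1\|^2+(1-w)\delta^2,\qquad G(w)=P(Q_w\le x).$$
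For Theorem 2, we take $x=q$ and let $Z$ consist of $k-1$ independent centred Gaussian elements with covariance $\varpi$. Then $G(w)=1-\Pi(\delta,w)$.

First let $Z$ have finite rank. The function $G$ is continuous, and it vanishes where $(1-w)\delta^2\ge x$. Elsewhere, (A.11) and (A.12) give
$$G'(w)=\delta^2f_1'(x),\tag{A.13}$$
where $f_1$ is the density of $Q_w+\mathcal E$. By Lemma 1(ii), $G'(w)\ge0$ whenever $0<G(w)\le1/2$. Consequently,
$$G(w_0)<1/2\quad\Longrightarrow\quad G\text{ is nondecreasing on }[0,w_0].\tag{A.14}$$
Indeed, if $G$ equalled $1/2$ somewhere before $w_0$, it would be nondecreasing after the last such point, which is impossible.

(a) If $G(1)<1/2$, apply (A.14) to $Z^{(N)}$ for large $N$ and pass to the limit. If $G(1)=1/2$, first decrease $x$ slightly, noting that $Q_1$ has support $[0,\infty)$. In both cases $G$ is nondecreasing. This proves the first claim of (a) and completes Theorem 3. The sufficient condition follows from the first inequality of Lemma 1(i), extended to infinite rank by (A.10), because $\mathrm EQ_1=\mathrm ET_0+\delta^2$.

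(b) Put $\tilde G(w)=P(Q_w+\mathcal E\le x)$, so that the hypothesis is $\tilde G(0)\ge1/2$. Again let $Z$ first have finite rank. The function $\tilde G$ is the function $G$ for $Z$ enlarged by two coordinates of variance $\lambda_1$. By (A.14), $\tilde G(w)\ge1/2$ for all $w$. Lemma 2 and (A.13) then give $G'(w)<0$ for all $w$.

Replacing a general $Z$ by $Z^{(N)}$ only increases $\tilde G(0)$. So $G$ is nonincreasing in general. The sufficient condition follows from the second inequality of Lemma 1(i), applied to $T_0+\lambda_1\chi^2_2$.

(c) Let $\gamma$ be a projection of rank $p$, and put $\nu=(k-1)p(p+1)/2$. In the original scale, $\lambda_1=2$, $T_0=2\chi^2_\nu$ and $q=2\chi^2_\nu(\alpha)$. Choose $\delta$ with $\Pi(\delta,1)=\Pi_0$. As $p\to\infty$, the central limit theorem gives
$$\frac{\delta^2}{2\sqrt{2\nu}}\to\Phi^{-1}(\Pi_0)-\Phi^{-1}(\alpha),\qquad P(T_0+2\chi^2_2+\delta^2>q)\to\Pi_0<\frac12.$$
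So (b) applies for large $p$. Its proof gives strict monotonicity in finite rank, and hence $\Pi(\delta,0)<\Pi(\delta,1)$. ∎

**Proof of Theorem 1.** Take an arbitrary sequence of alternatives in $\mathcal A_n(\delta)$. Using the same independent white noises $\xi_{ij}$, write $v_{ij}=\gamma_i^{1/2}\xi_{ij}$ and $\tilde v_{ij}=\gamma^{1/2}\xi_{ij}$. The inequality of Powers and Størmer (1970) states that $\|\gamma_i^{1/2}-\gamma^{1/2}\|^2\le\|\gamma_i-\gamma\|_1$. Hence $\mathrm E\|v_{ij}-\tilde v_{ij}\|^2\le\epsilon_n$. Gaussian fourth moments are controlled by second moments, so
$$\mathrm E\|v_{ij}\otimes v_{ij}-\tilde v_{ij}\otimes\tilde v_{ij}\|^2\to0,\qquad \mathrm E\|\hat v_{ij}\otimes\hat v_{ij}-\tilde v_{ij}\otimes\tilde v_{ij}\|^2\to0.\tag{A.15}$$

By (A.15) and the central limit theorem in Hilbert space, the independent variables $z_i=\sqrt{n_i-1}(\hat\gamma_i-\gamma_i)$ converge in distribution to centred Gaussian elements with covariance $\varpi$. Let the columns of $U_n$ be a convergent orthonormal basis of the orthogonal complement of $(b_1,\dots,b_k)$. With $d_i=\sqrt{n_i-1}(\gamma_i-\gamma)$, we have
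$$T_n=\|U_n^T\mathbf z+U_n^T\mathbf d\|^2,\qquad \|U_n^T\mathbf d\|=\Delta_n.$$
Moreover, $U_n^T\mathbf z$ converges in distribution to the element $Z$ of the preceding proof.

Next we show that $\hat q_n\to q$ in probability. For the naive and bias-reduced methods, this follows from the consistency of $\mathrm{tr}(\hat\gamma)$, $\mathrm{tr}(\hat\gamma^{\otimes2})$ and $\mathrm{tr}(\hat\gamma^{\otimes4})$.

For the permutation method, let $X_1,\dots,X_n$ be the tensors $\hat v_{ij}\otimes\hat v_{ij}$, with mean $\bar X$. Let $I_1,\dots,I_k$ be the permuted groups. The permuted statistic is the squared norm of
$$\Big((n_i-1)^{-1/2}\sum_{l\in I_i}(X_l-\bar X)\Big)_{i\le k}+o_P(1).$$
For any fixed $X_l$, sampling without replacement gives
$$\mathrm E^*\Big\|\sum_{l\in I_i}(X_l-\bar X)\Big\|^2\le \frac{n_i}{n}\sum_{l=1}^n\|X_l\|^2,$$
where $\mathrm E^*$ averages over permutations. Applied to differences, this bound and (A.15) allow us to replace the $X_l$ by the i.i.d. tensors $\tilde v_{ij}\otimes\tilde v_{ij}$. The same bound allows us to truncate these to finitely many coordinates. The permutation central limit theorem of Hájek (1961) then applies. Thus the permutation distribution converges weakly, in probability, to that of $T_0$. The distribution function of $T_0$ is continuous and strictly increasing on $(0,\infty)$, so $\hat q_n\to q$.

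By Skorokhod's representation and (A.10),
$$P(T_n>\hat q_n)=P(\|Z+U_n^T\mathbf d\|^2>q)+o(1).$$
By (3.3), the probability on the right is at least $\min_w\Pi(\Delta_n,w)$. This is at least $\min_w\Pi(\delta,w)$, since (3.1) is nondecreasing in $\delta$.

Finally, along (3.2), the vector $U_n^T\mathbf d$ has a component of squared norm $w\delta^2$ in the leading eigenspace of $Z$. Its remaining part is orthogonal to this component, has squared norm $(1-w)\delta^2$, and converges weakly to zero. The power along (3.2) therefore tends to $\Pi(\delta,w)$. ∎
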